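# Universal Rates for Noiseless Batch Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In a perturbation screen one looks for the best member of a large library using a few batches of experiments. For neural response models, worst-case analysis says that nothing beats random search, but the function that proves this changes with the size of the library. We ask what is achievable when the response function stays fixed and the library grows. For every Borel function class and noiseless responses we prove a trichotomy, characterized by two kinds of infinite tree. The number of queries needed to find the best of $N$ arms is bounded, or unbounded but $O(\log N)$, or as large as for random search, including the leading constant. In the first two cases, $r$ batches of size $b$ reach the top $(C/b)^r$ fraction of the library. The middle case contains infinitely many distinct rates. Networks with an analytic activation fall in the first case, and ReLU networks fall in the third. However, the hard ReLU networks are exceptional. After a small random perturbation of the biases, two batches find the exact best arm of any library with high probability. Their size does not depend on the library, and is polynomial in the network parameters for fixed input dimension and depth.

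## 1 Introduction

A genetic screen starts from a library of candidate perturbations and a scalar phenotype to be maximized. Experiments are slow but can be run in parallel, so they come in a few large batches. Pacchiano et al. (2023) model this as a noiseless batch bandit with a function class $\mathcal F$. They bound the regret of an optimistic algorithm by the Eluder dimension of $\mathcal F$. They also observe, on fixed datasets, that neural models often reach the top quantiles much sooner than random batches do.

No worst-case bound can explain this observation. Given $N$ arms on a circle, a single ReLU unit can be positive at any one of them and zero at the rest, so every algorithm needs about $N/2$ queries. This example, however, uses different responses for each $N$, whereas an experimental curve is drawn for one response. We therefore fix the response and let the library and the budget grow.

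Our first result (Theorem 4.3) classifies all Borel function classes in this setting. If $\mathcal F$ contains an infinite tree of nested needle-in-a-haystack problems, random search is optimal. Otherwise a single algorithm converges exponentially fast on every instance. There is nothing in between. A second kind of tree decides whether a bounded number of queries suffices.

Our second result (Theorem 4.4) shows that there is no similar gap just above the bounded case. The optimal number of queries can tend to infinity arbitrarily slowly.

Our third result (Theorems 5.1 and 5.2) concerns neural networks of unknown size. With an analytic activation, two batches of bounded size always suffice. With ReLU, five hidden units already produce the worst case. Yet two bounded batches suffice for almost every choice of biases, whatever the geometry of the arms in a bounded domain, and we give an explicit bound on their size.

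## 2 Related Work

**Bandits with function classes.** The haystack dimension (Amin et al., 2011) and the Eluder dimension (Russo & Van Roy, 2013) give guarantees that are uniform over $\mathcal F$. The latter is exponential already for one ReLU unit (Dong et al., 2021). For a fixed arm set, noiseless bandit learnability can be undecidable (Hanneke & Yang, 2023), and no combinatorial dimension characterizes it (Brukhim et al., 2025). Hanneke & Wang (2024) characterize learnability under arbitrary noise. We quantify over all libraries and let constants depend on the instance, so these results neither imply nor contradict ours.

**Universal learning.** Bousquet et al. (2021) introduced universal rates and their characterization by infinite trees. The closest work to ours is Hanneke et al. (2024), on active learning of binary classifiers. Our needle trees are modeled on their star trees. Infinitely many rates also occur in regression (Attias et al., 2024). That literature counts limits of the class as realizable, which would make the class of all networks as hard as the class of all functions. We require the response to belong to $\mathcal F$. To handle this we use unfolding and a Cantor–Bendixson argument (Kechris, 1995), in the spirit of the dichotomy of Carroy et al. (2020).

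**Active learning and elimination.** The leave-one-out step in our upper bound is the symmetrization argument of Kane et al. (2017), whose inference dimension extends the star number of Hanneke & Yang (2015). Hashimoto et al. (2018) obtain geometric convergence in batch optimization when sublevel sets have bounded VC dimension and disagreement coefficient. We give a condition that is both necessary and sufficient.

**Neural networks.** Identifying analytic models from finitely many exact measurements is classical (Sontag, 2002), and Theorem 5.1(a) is a short argument of that kind. Rolnick & Kording (2020) recover ReLU networks using freely chosen inputs, which a library does not provide. Theorem 5.2 is a smoothed analysis in the sense of Spielman & Teng (2004). Random biases were used by Hanin & Rolnick (2019) to count activation regions.

## 3 Problem Definition

Let $\mathcal X$ be a Polish space of arms. A *Borel class* is a family $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto f_\theta(x)\in\mathbb R$ is Borel. Examples are all networks of all sizes with a given continuous activation, and all continuous functions on a cube.

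An *instance* is a response $y\in\mathcal F$ together with a sequence of arms $a_1,a_2,\dots$, possibly with repetitions. Its $N$-th *library* is $\mathcal A_N=(a_1,\dots,a_N)$. The learner is given $\mathcal A_N$, but not the later arms. It queries arms of the library, one at a time or in batches of size at most $b$, and observes their exact responses. A learner is any rule that maps a library and a history to a distribution over the next query or batch. Unless stated otherwise, expectations are over its internal randomness.

**Evaluation.** Let $Q$ be the fraction of the library whose response exceeds every response observed so far. A top $\tau$-quantile arm has been found when $Q<\tau$. Let $T_N$ be the number of queries until $Q=0$. Querying in random order gives $\mathbb E T_N\le (N+1)/2$.

We say that $\mathcal F$ has *universal rate* $\varphi$ if a single learner satisfies $\sup_N \mathbb E T_N/\varphi(N)<\infty$ on every instance. Such a bound holds for every sequence of arms, and so covers i.i.d. libraries, with a constant that depends on the realized sequence.

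## 4 Localized Arm Elimination

### 4.1 Needle Trees and Hard Trees

A *pattern* is a real function on a nonempty finite set of arms. A *configuration* is a nonempty finite set of patterns with a common domain. We use two kinds.

- A *needle configuration* of size $m$ has a domain $S$ of $m$ arms, a background $g:S\to\mathbb R$, and one pattern $h_a$ for each $a\in S$. The pattern $h_a$ equals $g$ off $a$ and has its unique maximum at $a$.
- A configuration is *$k$-hard* if every randomized procedure that makes $k$ adaptive queries in its domain has, on some pattern, probability below $1/2$ of querying a maximizer.

**Definition 4.1.** Let $\mathcal G_1,\mathcal G_2,\dots$ be families of configurations. A *$\mathcal G$-tree in $\mathcal F$* is a rooted tree in which each node at depth $k=1,2,\dots$ carries a configuration from $\mathcal G_k$ and has one child for each of its patterns. The patterns $h_1,h_2,\dots$ along every infinite branch must satisfy:

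1. some $f\in\mathcal F$ extends all of them;
2. $\max h_1<\max h_2<\cdots$.

It is a *needle tree* if $\mathcal G_k$ consists of the needle configurations of size at least $k$. It is a *hard tree* if $\mathcal G_k$ consists of the $k$-hard configurations.

### 4.2 The Algorithm

A class with no tree may still contain arbitrarily difficult configurations. The next lemma shows that finitely many responses, together with one of countably many guesses, remove all sufficiently difficult ones.

**Lemma 4.2 (Localization).** Suppose the Borel class $\mathcal F$ has no $\mathcal G$-tree. For each $j\ge1$ there are a set of patterns $\mathcal H_j$ and an integer $k_j\geq 1$, both determined by $(a_i,y(a_i))_{i\le j}$, such that:

1. $\mathcal H_j$ contains no configuration from $\mathcal G_{k_j}$.
2. $\mathcal H_j$ is closed under restrictions that keep a maximizer.
3. Every instance has a *correct* index $j$. This means that $y|_S\in\mathcal H_j$ for every finite set $S$ of its arms with $\max_S y>\max_{i\le j}y(a_i)$.

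Algorithm 1 uses the sets $\mathcal H_j$ obtained for needle trees. It keeps the arms that could still be better than those sampled, and samples uniformly among them.

> **Algorithm 1: Localized Arm Elimination**
>
> **Input:** library $\mathcal A_N$ and batch size $b$. If $N\le b$, query every arm.
>
> **Initialize:** $b_j=\lfloor b/2^{j+1}\rfloor$, and $\mathcal U_j=\{1,\dots,N\}$ for each $j$ with $b_j\ge1$.
>
> **In each round:**
> 1. For each nonempty $\mathcal U_j$, draw $b_j$ positions from it independently and uniformly. Let $S_j$ be the set of their arms.
> 2. Query all the $S_j$. In the first round also query $a_1,\dots,a_{\lfloor b/2\rfloor}$, which determines the sets $\mathcal H_j$ in use.
> 3. Keep $i\in\mathcal U_j$ if and only if $a_i\notin S_j$ and $y|_{S_j}\cup\{(a_i,v)\}\in\mathcal H_j$ for some $v>\max_{S_j}y$.

### 4.3 The Universal Complexity of Zero Noise Batch Learning

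**Theorem 4.3.** Every Borel class $\mathcal F$ falls in exactly one of three cases.

**(I)** $\mathcal F$ has no hard tree. Then it has universal rate $1$.

**(II)** $\mathcal F$ has a hard tree but no needle tree. Then it has universal rate $\log(2N)$. There is also a nondecreasing unbounded $\psi\geq 1$ such that every learner has an instance with $\mathbb ET_N\ge\psi(N)/2$ for infinitely many $N$.

**(III)** $\mathcal F$ has a needle tree. Then every learner has an instance with
$$\limsup_{N\to\infty}\ \mathbb ET_N/N\ \ge\ 1/2 .$$
Moreover, for every learner and every $\varphi(N)=o(N)$ there are $y\in\mathcal F$ and a distribution $\mu$ such that, for almost every i.i.d. sequence of arms from $\mu$, $\mathbb ET_N\ge \varphi(N)$ for infinitely many $N$.

In cases (I) and (II), every instance has a constant $C$ such that Algorithm 1 satisfies, after $r$ rounds,
$$\mathbb E\,Q\ \le\ (C/b)^r\qquad\text{for all }N,b,r. \tag{1}$$

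Thus $r$ batches of size $O(\tau^{-1/r})$ find a top $\tau$-quantile arm with constant probability. The theorem also shows that any universal rate $o(N)$ can be improved to $\log (2N)$.

The middle case cannot be reduced to a single rate.

**Theorem 4.4.**

(a) The class $f_t(x)=x\,\mathbf 1\{x\le t\}$, with $x,t\in[0,1]$, has no needle tree. For every learner and every sequence $(b_\ell,r_\ell)$ with $(b_\ell+1)^{r_\ell}\to\infty$, there is an instance on which, for infinitely many $\ell$, some library has
$$\mathbb EQ\ge\tfrac18(b_\ell+1)^{-r_\ell}$$
after $r_\ell$ batches of size $b_\ell$. The class has no universal rate $o(\log N)$.

(b) For every nondecreasing unbounded $\varphi\ge1$, some class in case (II) has universal rate $\varphi$.

Part (a) shows that (1) is optimal up to the constant $C$. Applying (b) repeatedly, each time replacing $\varphi$ by $\min(\varphi,\sqrt\psi)$ with $\psi$ from Theorem 4.3, gives infinitely many classes in case (II), each with a rate that none of its predecessors has. The proofs are in Appendices A.1–A.4.

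## 5 Neural Response Models

We consider feedforward networks with an affine output, in which each hidden unit has its own bias. The learner knows neither the architecture nor the parameters.

**Theorem 5.1.**

(a) Fix an activation that is analytic on $\mathbb R$, such as tanh, softplus or GELU. For the class of all networks on $\mathbb R^d$ with this activation, there is a learner that uses two batches of size $b$ and finds a best arm of every $\mathcal A_N$ once $b$ exceeds an instance-dependent constant. This class is in case (I).

(b) ReLU networks on $[0,1]^2$ with one hidden layer of five units and parameters in $[-2,2]$ are in case (III).

The networks in (b) rely on exact alignment of their biases. The following algorithm succeeds once that alignment is broken.

> **Algorithm 2: Two-batch search for ReLU responses**
>
> **Input:** a library in $[0,1]^d$ and an integer $m\ge2$.
>
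> **Batch 1.** Divide $[0,1]^d$ into $m^d$ cubical cells of side $1/m$. In each cell, query an affine basis of the library arms it contains.
>
> **Batch 2.** For each nonempty affinely independent set $B$ of queried arms, fix an affine function $\ell_B$ that agrees with $y$ on $B$. Put two arms in the same group if they lie in the same cell and give the same sign in $\{-,0,+\}$ to every difference $\ell_B-\ell_{B'}$. For each group and each $B$, query a maximizer of $\ell_B$ over the group.

**Theorem 5.2.** Both batches of Algorithm 2 have size $m^{O(d^3)}$. Take any ReLU network on $[0,1]^d$ with $L$ hidden layers and $H$ hidden units, in which the incoming weights of each hidden unit have $\ell_1$ norm at most $W\ge1$.

(a) Fix any finite library, and add independent Laplace noise of scale $s$ to the hidden biases. Algorithm 2 queries an exact best arm of the perturbed network, except with probability at most
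$$\frac{12\,(d+1)\,W^{L+1}\,(H+1)^{dL+1}}{s\,m}.$$

(b) Fix any infinite sequence of arms. For Lebesgue-almost every vector of hidden biases there is $m_0$ such that Algorithm 2 finds a best arm of every $\mathcal A_N$ for every $m\ge m_0$.

The bound in (a) depends on neither the size nor the geometry of the library. For fixed $d$ and $L$, failure probability $\delta$ requires batches of size polynomial in $H$, $W$, $1/s$ and $1/\delta$.

Some exponential dependence on $d$ is unavoidable. On the library $\{0,1\}^d$, take one unit whose input is $1/2$ minus the Hamming distance to a hidden vertex. It remains a needle when its bias changes by less than $1/2$. The proofs of both theorems are in Appendix A.5.

## 6 Conclusion

For a fixed noiseless response, a function class gives either an exponential advantage over random search on every instance, or no advantage on some instance. Needle trees decide which. ReLU networks contain such trees, but for any given bounded sequence of arms, two bounded batches suffice outside a null set of biases.

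All our results use exact responses. The constant in (1) depends on the instance, and we give no bound on it or on the computation needed by Algorithm 1. Algorithm 2 is explicit, although its batches are far too large for laboratory use. We do not know exactly which rates between $1$ and $\log N$ occur, for example whether $\log\log N$ does.

## A Theoretical Results

### A.1 Localization

*Proof of Lemma 4.2.* The set of sequences $((x_i,f(x_i)))_{i\ge1}$ with $f\in\mathcal F$ is the projection of a Borel subset of $\Theta\times(\mathcal X\times\mathbb R)^{\mathbb N}$, so it is analytic. Every analytic subset of a Polish space $Y$ is the projection of a closed subset of $Y\times\mathbb N^{\mathbb N}$ (Kechris, 1995, §14). Our set is therefore the projection of a closed set
$$K\subseteq(\mathcal X\times\mathbb R\times\mathbb N)^{\mathbb N}.$$
Let $P$ be the set of nonempty finite prefixes of members of $K$. Write $\max p$ for the largest response in $p\in P$.

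For $D\subseteq P$ and $p\in D$, let $\mathcal H(p,D)$ be the set of patterns $h$ such that $\max h>\max p$ and all pairs $(x,h(x))$ occur in a single $q\in D$ extending $p$. This set is closed under restrictions that keep a maximizer. Call $p$ *free in $D$* if, for some $k$, the set $\mathcal H(p,D)$ contains no configuration from $\mathcal G_k$.

Put $D_0=P$. Obtain $D_{\alpha+1}$ by deleting the free elements of $D_\alpha$, and take intersections at limit ordinals. This decreasing sequence stabilizes at a set $D_\infty$ with no free elements.

Suppose $D_\infty$ is nonempty, and attach one of its elements to a root. Given a node at depth $k$ with attached prefix $p$, choose a configuration from $\mathcal G_k$ inside $\mathcal H(p,D_\infty)$. To the child for pattern $h$, attach some $q\in D_\infty$ that extends $p$ and contains $h$. Along every branch the maxima increase strictly, so the prefixes grow strictly. Their union lies in $K$ because $K$ is closed. Hence one $f\in\mathcal F$ extends all patterns on the branch. We have built a $\mathcal G$-tree, contrary to assumption.

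So $D_\infty$ is empty. Each $p\in P$ then has a last stage $\alpha(p)$ at which it is present, and it is free in $D_{\alpha(p)}$.

List all nonempty finite strings of natural numbers as $w^1,w^2,\dots$, allowing repetitions, with $|w^j|\le j$. Put
$$p_j=((a_i,y(a_i),w^j_i))_{i\le|w^j|}.$$
If $p_j\in P$, let $\mathcal H_j=\mathcal H(p_j,D_{\alpha(p_j)})$ and let $k_j$ be the least integer witnessing freeness. Otherwise let $\mathcal H_j=\emptyset$ and $k_j=1$. Properties 1 and 2 hold.

For property 3, lift the labeled sequence of the instance to a member of $K$. Among its prefixes choose $p$ with $\alpha(p)$ least. Then $p=p_j$ for some $j$, and all the prefixes lie in $D_{\alpha(p)}$. Every finite set $S$ of the instance's arms occurs in a prefix extending $p$. So $y|_S\in\mathcal H_j$ whenever $\max_Sy>\max p$, and $j$ is correct. ∎

### A.2 Upper Bounds in Theorem 4.3

We *interleave* routines $1,2,\dots$ by giving routine $j$ the query times congruent to $2^{j-1}$ modulo $2^j$. Its $n$-th query then occurs by time $2^jn$.

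**No needle tree.** Algorithm 1 respects the batch size because $\sum_jb_j\le b/2$. Let $j$ be correct and put $C=2^{j+1}k_j$. Bound (1) is trivial if $b<C$ or $N\le b$. So assume $C\le b<N$, which gives $b_j\ge1$.

Consider one round, and draw $b_j+1$ positions independently and uniformly from $\mathcal U_j$. Call a draw *retained* if it passes step 3 when the other $b_j$ draws form the sample.

The arm $a$ of a retained draw appears in no other draw. It also comes with a pattern in $\mathcal H_j$, defined on all the drawn arms, that equals $y$ off $a$ and has its unique maximum at $a$. Restrict these patterns to the retained arms. By property 2 they form a needle configuration in $\mathcal H_j$ with background $y$. By property 1, fewer than $k_j$ draws are retained.

By symmetry, the last draw is retained with probability at most $k_j/(b_j+1)\le C/b$. This probability is the expected fraction of $\mathcal U_j$ that survives the round. After $r$ rounds, therefore,
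$$\mathbb E|\mathcal U_j|\le N(C/b)^r.$$
The first round queries $a_1,\dots,a_j$. Since $j$ is correct, a position whose response exceeds everything observed has passed every test, with $v$ equal to its true response. Hence $Q\le|\mathcal U_j|/N$, which proves (1).

For a sequential learner, interleave runs of Algorithm 1, with run $i$ using $b=2^i$. The run with $2C\le2^i<4C$ gives
$$\mathbb EQ\le2^{-\lfloor n/(16C^2)\rfloor}$$
after $n$ queries in total. Since $\Pr(T_N>n)\le N\,\mathbb EQ$, we obtain $\mathbb ET_N=O(C^2\log(2N))$.

**No hard tree.** Apply Lemma 4.2 to hard configurations. Fix $j$ and $N\geq j$, and consider the patterns in $\mathcal H_j$ whose domain is the set of arms of $\mathcal A_N$.

A randomized $k_j$-query procedure assigns a distribution on these arms to each history. The procedures thus form a product of simplices, which is compact. The probability of querying a maximizer of a given pattern is a polynomial in finitely many coordinates. So the procedures that succeed on that pattern with probability at least $1/2$ form a closed set. No finite set of our patterns is $k_j$-hard, so these closed sets have the finite intersection property. Hence one procedure succeeds with probability at least $1/2$ on all of the patterns.

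Routine $j$ queries the first $\min(j,N)$ arms. If $N>j$, it then repeats this procedure independently. Suppose $j$ is correct. Either a best arm is among the first $j$, or $y|_{\mathcal A_N}\in\mathcal H_j$. Interleaving the routines gives $\mathbb ET_N\le2^j(j+2k_j)$ for all $N$. ∎

### A.3 Lower Bounds in Theorem 4.3

Fix a learner. We walk down the tree, append the domains of some of its configurations to the sequence of arms, and choose the children adversarially. Definition 4.1 supplies one $y\in\mathcal F$ for the resulting branch. Later choices do not affect the learner's run on an earlier library. Since maxima increase, the best arms of the current library are the maximizers of the newest pattern, and no earlier arm is among them.

**Hard trees.** Append the domain at every depth. At depth $k$ the earlier responses are fixed, so the learner's first $k$ queries define a procedure for a $k$-hard configuration. Choose a pattern on which it succeeds with probability below $1/2$. Then $\mathbb ET_N\ge k/2$ for the current $N$.

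The tree branches finitely, so there is a largest possible library size $N_k$ at depth $k$. Take $\psi(N)=\min\{k:N\le N_k\}$.

**Needle trees.** Suppose $n$ arms have been appended before stage $\ell$. Descend, without appending, to a node whose domain $S$ has size $m\ge\ell n$, and append $S$. No arm of $S$ has appeared before, because in some child its response exceeds all earlier ones.

Run the learner with the background $g$ as the response on $S$. The run under $h_a$ agrees with this run until $a$ is first queried. Averaged over $a\in S$, that takes at least $(m+1)/2$ queries. Some child therefore has
$$\mathbb ET_{n+m}\ \ge\ \frac m2\ \ge\ \frac{\ell}{2(\ell+1)}\,(n+m).$$

**Independent arms.** We construct needle domains $S_\ell$ along a branch, and numbers $1=t_1>t_2>\cdots$ tending to zero. We then set
$$\mu=\sum_{\ell\geq 1}(t_\ell-t_{\ell+1})\,\mathrm{Unif}(S_\ell).$$
At stage $\ell$ the number $t_\ell$ is known. Put $\epsilon=2^{-\ell}$. Descend to a node whose domain $S_\ell$ has size $m$ so large that $N_\ell=\lceil m/(\epsilon t_\ell)\rceil$ satisfies $2\varphi(N_\ell)\le\epsilon m$. This is possible because $\varphi(N)=o(N)$. Let $\mu_\ell$ agree with $\mu$ on the earlier sets and spread the remaining mass $t_\ell$ uniformly on $S_\ell$.

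Draw a library of size $N_\ell$ from $\mu_\ell$ and, independently, a uniform needle $a\in S_\ell$. The needle is absent from the library with probability at most $e^{-1/\epsilon}\le\epsilon$. By comparison with the background run, it is queried within $2\varphi(N_\ell)$ steps with probability at most $\epsilon$. So we can choose a child for which $T_{N_\ell}\le2\varphi(N_\ell)$ has probability at most $2\epsilon$, over both the library and the learner.

Set $t_{\ell+1}=\min(t_\ell/2,\epsilon/N_\ell)$. Replacing $\mu_\ell$ by $\mu$ changes the law of the library by at most $\epsilon$ in total variation, so this probability is at most $3\epsilon$ under $\mu$. By Markov's inequality, the libraries with $\mathbb ET_{N_\ell}<\varphi(N_\ell)$ have probability at most $6\cdot2^{-\ell}$. The Borel–Cantelli lemma finishes the argument.

Finally, a class with a needle tree does not have rate $1$, so it has a hard tree by Appendix A.2. The three cases are therefore exclusive and exhaustive. ∎

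### A.4 Rates in the Middle Case

*Proof of Theorem 4.4(a).* Suppose a needle configuration realized by the class contains arms $x_1<x_2<x_3$. A unique maximum at $x_1$ forces the background at $x_2$ to be $0$. A unique maximum at $x_3$ forces it to be $x_2>0$. So there is no needle tree.

For the lower bound, maintain a nondegenerate closed interval of values of $t$, initially $[0,1]$, that contains no appended arm. Choose a new pair $(b,r)=(b_\ell,r_\ell)$ such that $m=2(b+1)^r$ exceeds the current library size. Append arms $x_1<\dots<x_m$ from the interior of the interval, and let $x_{m+1}$ be its right endpoint. If $t\in(x_i,x_{i+1})$, the unique best arm is $x_i$.

A batch has at most $b+1$ possible outcomes as $t$ varies. Over all values of $t$, a deterministic learner therefore queries at most
$$b\sum_{u=0}^{r-1}(b+1)^u<m/2$$
distinct arms. By averaging, a randomized learner misses $x_i$ with probability at least $1/2$ for some $i$. As $N\le2m$, this gives $\mathbb EQ\ge1/(4m)$. Continue with a nondegenerate closed subinterval of $(x_i,x_{i+1})$, and take $t$ in the intersection of all the intervals.

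With $b=1$, the same construction gives $\mathbb ET_N\ge r/2$ at some $N\le2^{r+2}$, for infinitely many $r$. ∎

For part (b) we combine additive secret sharing (see Ito et al., 1987) with the following theorem, which rests on a construction of Haight. We state it with the arcs reversed.

**Fact (Anbalagan et al., 2015).** For all positive integers $p,q$ there is a finite digraph with no directed cycle of length at most $p$, in which every set of at most $q$ vertices has a common out-neighbor.

*Proof of Theorem 4.4(b).* We may assume $\varphi(N)\le1+\log N$. For each $k\ge2$ choose $M\ge k$ with $\varphi(M)\ge k$. We build a $k$-hard configuration that is easy on every set of at most $M$ arms.

*Construction.* Take a digraph from the Fact with $p=M^2$ and $q=k^2$, and let $V$ be its vertex set. The arms are $\mathcal X_k=(\mathbb Z/3k\mathbb Z)^V$. For each pair $B$ of distinct arms, fix a coordinate $i(B)\in V$ at which they differ.

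Given a secret $z\in\mathcal X_k$, assign messages to sets of arms:

- a pair $B$ gets the restriction of $z$ to $V\setminus\mathrm{Out}(i(B))$;
- a set of $k+1$ arms gets all of $z$.

Split each message into shares, one for each member of its set, that sum to the message. Number the arms $1,\dots,|\mathcal X_k|$. The response of an arm $a\ne z$ is its number plus an injective code in $[0,1)$ for all the shares it holds. The response of $z$ is $|\mathcal X_k|+1$. Let $\mathcal C_k$ be the finite set of patterns obtained from all secrets and all splittings.

*The configuration is $k$-hard.* Choose $z$ uniformly, and split the messages uniformly and independently. Fix a deterministic $k$-query procedure. We may let it see the shares of $z$ in place of the top response, since this does not change whether it ever queries $z$.

Before any query, fewer than $k$ arms have been seen. The seen shares of a set that has not been completely queried are uniform, whatever the value of $z$. So the likelihood of the transcript depends on $z$ only through the messages of the queried pairs $B$. There are at most $k^2$ such pairs, so the vertices $i(B)$ have a common out-neighbor $v$. None of these messages involves $z_v$, which is therefore uniform given the transcript. Each query equals $z$ with probability at most $1/(3k)$, and the procedure succeeds with probability at most $1/3$. Averaging extends this to randomized procedures.

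*Searching a subset $S\subseteq\mathcal X_k$.* The best arm of $S$ is $z$ if $z\in S$, and otherwise the arm with the highest number. Query the latter first. In what follows, stop if $z$ is queried.

If $|S|>M$, query any $k+1$ arms, recover $z$, and query it if it lies in $S$. This takes at most $k+3$ queries in total.

If $2\le|S|\le M$, let $I=\{i(B):B\subseteq S,\ |B|=2\}$. Since $|I|\le M^2$, the digraph induced on $I$ is acyclic. So some pair $B\subseteq S$ has $\mathrm{Out}(i(B))\cap I=\emptyset$. Querying $B$ reveals $z$ on $I$. Any two arms of $S$ differ on $I$, so at most one candidate for $z$ remains. This takes at most four queries in total.

*The class.* Let $\mathcal X$ be the disjoint union of the $\mathcal X_k$. Add constants to the responses so that those on $\mathcal X_{k+1}$ exceed those on $\mathcal X_k$. Let $\mathcal F=\prod_k\mathcal C_k$, which is a Borel class. Placing $\mathcal C_{k+1}$ at every node of depth $k$ gives a hard tree.

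Given a library, search its intersection with the highest $\mathcal X_k$ that it meets. If that intersection has more than $M$ arms, then $k\le\varphi(N)$. In all cases $T_N\le\varphi(N)+3$. This excludes a needle tree, so $\mathcal F$ is in case (II). ∎

### A.5 Neural Networks

*Proof of Theorem 5.1(a).* List all pairs consisting of an architecture and a parameter cube $[-R,R]^p$ with $R\in\mathbb N$. The first batch is the first $\min(b,N)$ arms. For each of the first $b$ pairs, choose parameters in the cube that fit these responses, if any exist. Put a library maximizer of each fitted network in the second batch.

Let $y=f_\theta$, and fix a pair with the right architecture whose cube contains $\theta$. The functions
$$e_i(\theta')=f_{\theta'}(a_i)-f_\theta(a_i)$$
are analytic. The ring of germs of analytic functions along a compact cube is Noetherian (Frisch, 1967). So for some $n$, every $e_i$ lies in the ideal generated by $e_1,\dots,e_n$. Any parameters in the cube that fit the first $n$ responses then fit all of them.

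The learner succeeds once $b$ is at least $n$ and at least the index of this pair. Running it for $b=1,2,\dots$ gives rate $1$. ∎

*Proof of Theorem 5.1(b).* For $t\in[0,1]$ and an arm $(c,w)\in[0,1]^2$, put $u=c-t$ and
$$f_t(c,w)=-2[w]_++[u+2w]_+-[u+w]_+-[u-w]_++[u-2w]_+ .$$
This equals $-w$ when $|u|\le w$, and $-2w$ when $|u|\ge2w$.

Attach the interval $[0,1]$ to the root. At a node of depth $k$ with interval $I$, choose $w>0$ and centers $c_0,\dots,c_k$ so that the intervals $[c_i-2w,c_i+2w]$ are disjoint subsets of $I$. Attach $[c_i-w,c_i+w]$ to child $i$.

For $t$ in that interval, $f_t$ is $-w$ at $(c_i,w)$ and $-2w$ at the other arms $(c_j,w)$. This is a needle configuration of size $k+1$. Along a branch the widths decrease, so the maxima increase, and the nested intervals share a point $t$. We have a needle tree. ∎

*Proof of Theorem 5.2.* The first batch has at most $n_1=(d+1)m^d$ arms. There are at most $\Lambda=(n_1+1)^{d+1}$ functions $\ell_B$. Any $n$ affine functions on $\mathbb R^d$ realize at most $(2n+1)^d$ sign vectors, of which at most $(n+1)^d$ have no zero entry. So the second batch has at most $m^d\Lambda(2\Lambda^2+1)^d=m^{O(d^3)}$ arms.

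Fix the weights, and let $\beta\in\mathbb R^H$ be the hidden biases. For $\sigma\in\{\pm1\}^H$, define the *frozen network*, in which unit $j$ outputs its input if $\sigma_j=1$ and outputs $0$ otherwise. Let $u^\sigma_j(\beta,x)$ be the input to unit $j$ in this network. It is affine in $(\beta,x)$. Define the margin
$$\Delta_\sigma(\beta,x)=\min_j\sigma_ju_j^\sigma(\beta,x).$$
We use three properties.

1. If $\Delta_\sigma(\beta,x)\ge0$, the true and frozen networks agree at $x$, by induction over the layers. So $y$ is affine on $\{x:\Delta_\sigma\ge0\}$. Every $x$ lies in one of these sets.
2. $\Delta_\sigma$ is $W^L$-Lipschitz in $x$ for the sup norm. It therefore varies by at most $\rho=W^L/m$ within a cell.
3. For each $\beta$, at most $(H+1)^{dL}$ vectors $\sigma$ are *active*, meaning that $\Delta_\sigma(\beta,x)>0$ for some $x$. Indeed, once the signs of the earlier layers are fixed, the inputs to the next layer are at most $H$ affine functions of $x$.

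For a finite or countable set $A\subseteq[0,1]^d$, let $E_\sigma(t)$ be the affine hull of $\{a\in A:\Delta_\sigma(\beta,a)\ge t\}$. Call $\beta$ *$\rho$-stable for $A$* if $E_\sigma(\rho)=E_\sigma(-\rho)$ for every $\sigma$.

**Step 1: stability implies success.** Let $A$ be the library, and suppose $\beta$ is $\rho$-stable for it. Let $B_\sigma$ be an affine basis of the first-batch arms with $\Delta_\sigma\ge0$.

If an arm has $\Delta_\sigma\ge\rho$, its whole cell has $\Delta_\sigma\ge0$. The arm lies in the affine hull of the arms queried in that cell, and hence in $\mathrm{aff}(B_\sigma)$. By stability,
$$E_\sigma(-\rho)=E_\sigma(\rho)\subseteq\mathrm{aff}(B_\sigma).\tag{2}$$

Let $a^\star$ be a best arm, and let $Z$ be the convex hull of the library arms in its cell. For $x\in Z$, choose $\sigma$ with $\Delta_\sigma(\beta,x)\ge0$. All library arms in the cell have $\Delta_\sigma\ge-\rho$. By (2) they lie in $\mathrm{aff}(B_\sigma)$, and so does $x$. On this hull $\ell_{B_\sigma}$ equals the frozen network, so $y(x)=\ell_{B_\sigma}(x)$. Thus at every point of $Z$, the function $y$ agrees with one of the $\ell_B$.

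Let $Z'$ be the set of points of $Z$ at which all differences $\ell_B-\ell_{B'}$ have the same signs as at $a^\star$. This set is convex, and on it any two of the $\ell_B$ either coincide or never meet. Since $y$ is continuous, it equals a single $\ell_B$ throughout $Z'$. The group of $a^\star$ is contained in $Z'$. The maximizer of this $\ell_B$ over that group is therefore a best arm, and it is queried.

**Step 2: stability is likely.** Fix $\sigma$. Let $w_{ji}$ be the weight from hidden unit $i$ to hidden unit $j$, and define the nonzero vector $v\in\mathbb R^H$ by
$$v_j=\sigma_j-\sum_{i:\sigma_i=1}w_{ji}.$$
Then $\|v\|_1\le2HW$. By induction over the layers, adding $tv$ to the biases adds $t\sigma_j$ to $u_j^\sigma$. Hence
$$\Delta_\sigma(\beta+tv,x)=\Delta_\sigma(\beta,x)+t\qquad\text{for all }x\text{ and }t.$$

Along a line $\{\beta+tv:t\in\mathbb R\}$, the affine hull of $\{a\in A:\Delta_\sigma\ge0\}$ therefore grows with $t$. Its dimension lies between $-1$ and $d$, so it jumps at no more than $d+1$ points $t_i$. The stability condition for $\sigma$ can fail only within distance $\rho$ of some $t_i$. Moreover, $\sigma$ is active for all $t>t_i$.

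Let $\pi(t)$ be the conditional density of the perturbed biases on this line. Its logarithm is $\lambda$-Lipschitz, with $\lambda=2HW/s$. So
$$\int_{t_i-\rho}^{t_i+\rho}\pi\ \le\ 2\rho e^{\lambda\rho}\pi(t_i),\qquad \int_{t_i}^\infty \pi\ \ge\ \frac{\pi(t_i)}{\lambda}.$$
Assume $\lambda\rho\le1$, since otherwise the claimed bound exceeds $1$. Summing over the jumps and integrating over lines gives
$$\Pr\big(E_\sigma(\rho)\ne E_\sigma(-\rho)\big)\le6(d+1)\lambda\rho\,\Pr(\sigma\text{ is active}).$$
Summing over $\sigma$ and using property 3,
$$\Pr(\beta\text{ is not }\rho\text{-stable for }A)\le6(d+1)\lambda\rho\,(H+1)^{dL}.\tag{3}$$
Substituting $\lambda=2HW/s$ and $\rho=W^L/m$ proves (a).

**Step 3: all libraries at once.** Apply (3) to the set $A$ of all arms in the sequence, and let $\rho\to0$. The Laplace density is positive everywhere, so Lebesgue-almost every $\beta$ is $\rho_0$-stable for $A$ for some $\rho_0>0$.

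Each hull $E_\sigma(\rho_0)$ is spanned by finitely many arms. Choose $n_0$ so that $\mathcal A_{n_0}$ contains all of these. Then $\beta$ is $\rho$-stable for every $\mathcal A_N$ with $N\ge n_0$ and every $\rho\le\rho_0$. Step 1 handles these libraries once $m\ge W^L/\rho_0$.

For all large $m$, distinct arms of $\mathcal A_{n_0}$ lie in distinct cells, so the first batch exhausts every smaller library. This proves (b). ∎
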